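# Additive substitutes for the covariance matrix under heavy tails: the minimax rate over all rank-preserving targets

Claude

*Autonomous unpublished manuscript*

**Public summary**

- A robust matrix that replaces the covariance matrix in a factor model should split into a low-rank common part and an idiosyncratic part. The Gini covariance matrix does not split exactly. We construct a modification that does, with no moment condition.
- Under $p\le4$ marginal moments, we find the best entrywise accuracy, capped at one, over all targets that are additive, preserve rank one, and equal the covariance at Gaussian laws.
- With $N$ assets, $T$ observations, $2\le p\le4$ and $N\ge T^{2/p}$, no such target can be estimated at a better rate than the covariance matrix.

**Abstract:** Robust factor methods for portfolio selection replace the covariance matrix by a matrix that is easier to estimate under heavy tails. We determine how much such a replacement can gain without ellipticity. Call a matrix functional decomposable if it is additive over independent summands, maps laws on a line $\mathbb Ru$ to multiples of $uu^\top$, and equals the covariance at Gaussian laws. Consider $T$ independent, identically distributed observations of $N$ returns whose $p$th absolute moments are at most one, where $0<p\le4$. We minimize the worst-case entrywise mean absolute error over both the decomposable target and its estimator. Capped at one, this error has exact order $\min\{1,T^{2/p-1},N^{\kappa}T^{-1/2}\}$, where $\kappa=2/p-1/2$ for $p\le2$ and $\kappa=1-p/4$ for $p\ge2$. The last term is attained by an additive version of the Gini covariance matrix. The lower bound assumes no continuity or equivariance. We also prove a weaker lower bound for targets whose two parts may depend on the whole return distribution.

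**Keywords:** factor model; Gini covariance matrix; heavy tails; minimax rate; portfolio selection

**2020 Mathematics Subject Classification:** 62H12; 62C20; 91G10

## 1 Introduction

The minimum variance portfolio of Markowitz [1] minimizes $w^\top\Sigma w$ subject to $\mathbf 1^\top w=1$. For many assets, $\Sigma$ is usually estimated through a factor model
$$y_t=x_t+\epsilon_t,\qquad x_t=Lf_t,\qquad t=1,\dots,T,\tag{1}$$
with $y_t\in\mathbb R^N$ and $f_t\in\mathbb R^m$. The covariance matrix is the sum of a low-rank part and a sparse part, and the second is estimated by thresholding [2, 3]. Thresholding relies on an initial estimate that is accurate in every entry.

Heavy tails damage this accuracy. With $2\le p<4$ moments, a covariance can be estimated only at rate $T^{2/p-1}$ [4, 5]. A common response is to change the target. For elliptical returns, Kendall's tau, spatial signs and self-normalization restore Gaussian rates, up to logarithms, for loadings or scatter matrices [6–10].

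Zhu and Shu [11] propose the Gini covariance matrix (GCM) of Dang et al. [12]. They write it as $G_y=G_x+G_\epsilon$ for independent $x_t$ and $\epsilon_t$, threshold the second part, and leave error bounds for the resulting matrix to future work. Their decomposition appeals to independence rather than ellipticity. This raises the question studied here: *can any matrix decompose in this way and be easier to estimate than the covariance matrix?*

The closest known results are qualitative. Nordhausen and Tyler [13], motivated by factor analysis, asked which affine equivariant scatter matrices are additive. Virta [14] showed that, under a continuity condition, only the covariance matrix is. That theorem does not address matrices which, like the GCM, are not affine equivariant, and it does not involve the relation between $N$ and $T$.

We treat the target as part of the statistical procedure and optimize over it. Consider all targets that are additive, preserve rank one, and equal the covariance at Gaussian laws. For independent observations with $p$ bounded marginal moments, Theorem 1 gives the best worst-case entrywise error, capped at one:

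| Moments | Dimension | Optimal error | Attained by |
|---|---|---|---|
| $0<p\le2$ | $N^{4/p-1}\le T$ | $N^{2/p-1/2}T^{-1/2}$ | additive Gini matrix |
| $0<p\le2$ | $N^{4/p-1}>T$ | bounded away from zero | – |
| $2\le p\le4$ | $N\le T^{2/p}$ | $N^{1-p/4}T^{-1/2}$ | additive Gini matrix |
| $2\le p\le4$ | $N>T^{2/p}$ | $T^{2/p-1}$ | covariance matrix |

A change of target therefore helps in moderate dimension, but not when $N$ is comparable with $T$. The difficulty comes from shocks that hit only some assets. If heavy tails are confined to pervasive factors, our matrix has entrywise error of order $T^{-1/2}$ in every dimension.

Several ingredients come from earlier work. Additive functionals built from the logarithm of the characteristic function go back to Khinchin [15], and related matrices appear in [16–18]. Cancelling a convolution factor to constrain an additive functional is a device from [19, 20]. Our use of Markov's inequality follows Nisan and Szegedy's lower bound for approximating the Boolean OR function [21]. We use the martingale interpolation of empirical measures found in [22]. Theorem 2 is a quantitative relative of Virta's central limit argument. Alqallaf et al. [23] showed that coordinatewise outliers defeat affine equivariant estimators. We find a similar effect for additive targets, without equivariance.

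Section 2 defines the problem and the new matrix. Section 3 states the results, and Section 4 applies them to portfolios. Section 5 concludes. The proofs are in the Supporting information below.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector or matrix, or the supremum norm of a function. The standard basis is $e_1,\dots,e_N$. For a random vector $Y$, let $\Delta=Y-\widetilde Y$, where $\widetilde Y$ is an independent copy. Convolution is $*$, and $\mathrm{TV}\in[0,1]$ is total variation distance. Constants $c,C>0$ may change between lines and, unless stated otherwise, depend at most on $p$.

## 2 Methodology

### 2.1 Background on the Gini covariance matrix and decomposable targets

The GCM is $G=\mathbb E[\Delta\Delta^\top/\|\Delta\|]$. It does not have an exact factor structure, even for Gaussian returns.

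To see this, let $\Delta\sim\mathcal N(0,\Sigma)$ with $\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(d)$ and $d=(1,1,2,2)$. Since $\|x\|^{-1}=\int_0^\infty(\pi t)^{-1/2}e^{-t\|x\|^2}dt$, the matrix $G$ is a positive mixture of the matrices $(\Sigma^{-1}+2tI)^{-1}$. The Sherman–Morrison formula gives a positive function $c(t)$ such that
$$G_{ij}=\int_0^\infty\frac{c(t)\,dt}{(1+2td_i)(1+2td_j)},\qquad i\ne j.$$
By the Cauchy–Schwarz inequality, $G_{12}G_{34}>G_{13}G_{24}$. A rank-one plus diagonal matrix would give equality.

We therefore specify the properties that an exact decomposition calls for.

**Definition 1.** (Decomposable target) A map $\Lambda$ from a class of laws on $\mathbb R^N$ to symmetric matrices is *decomposable* if the following hold whenever all the laws involved belong to the class:

- (D1) $\Lambda(P*P')=\Lambda(P)+\Lambda(P')$.
- (D2) If $P$ is carried by the line $\mathbb Ru$, then $\Lambda(P)$ is a multiple of $uu^\top$.
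- (D3) $\Lambda(\mathcal N(0,\Sigma))=\Sigma$.

Condition (D1) separates the common and idiosyncratic parts, (D2) preserves the loadings of a single factor, and (D3) fixes the units.

Let $\mathcal P_p$ be the class of laws with $\max_i\mathbb E|Y_i|^p\le1$. We study
$$\mathcal R_p(N,T)=\inf_{\Lambda}\ \inf_{\widehat\Lambda}\ \sup_{P\in\mathcal P_p}\ \max_{i,j}\ \mathbb E\big|\widehat\Lambda_{ij}-\Lambda_{ij}(P)\big|.\tag{2}$$
Here $\Lambda$ ranges over decomposable targets on $\mathcal P_p$, and $\widehat\Lambda$ over estimators based on $T$ independent draws from $P$. Both may depend on $N$, $T$ and $p$.

**Remark 1.** Additivity alone costs nothing. Let $\varphi$ be the characteristic function and fix a small $s>0$. The codifference-type matrix [16] with entries
$$\frac1{2s^2}\log\left|\frac{\varphi(se_i-se_j)}{\varphi(se_i+se_j)}\right|$$
satisfies (D1) and (D3), and each entry is estimable at rate $T^{-1/2}$. It fails (D2).

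### 2.2 Additive Gini matrix estimation

We change the weight given to pairwise differences and then take a convolution logarithm. Fix a scale $R>0$ and set
$$h(x)=(1-\cos\|x\|)\frac{xx^\top}{\|x\|^2},\qquad h(0)=0,\qquad b(P)=\mathbb E\min\Big\{2,\frac{\|\Delta\|^2}{2R^2}\Big\}.$$
For every law, $b(P)\to0$ as $R\to\infty$.

**Definition 2.** (Additive Gini matrix) Let $\Delta_1,\Delta_2,\dots$ be independent copies of $\Delta$, and let $G_j=R^2\,\mathbb E\,h\big((\Delta_1+\dots+\Delta_j)/R\big)$. When $b(P)<1$, define
$$M(P)=\sum_{k=1}^\infty\frac1k\sum_{j=1}^k(-1)^{j-1}\binom kjG_j.\tag{3}$$

The matrix $G_j$ is a Gini-type matrix of $j$-period returns. Formula (3) is Newton's forward-difference formula for its derivative at horizon zero.

Fix a smooth function $\chi$ equal to one on $[0,1/4]$ and zero on $[2/5,\infty)$. With $P_T$ the empirical law, our estimator is
$$\widehat M=\chi(b(P_T))\,M(P_T),$$
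read as zero when the first factor vanishes.

**Algorithm 1: Additive Gini matrix estimation.**

**Input:** Returns $y_1,\dots,y_T$ and a scale $R$. **Output:** $\widehat M$.

1. Compute $b(P_T)$. If it is at least $2/5$, return zero.
2. Compute $G_j$ with each $\Delta_i$ a difference of two returns drawn with replacement.
3. Evaluate (3) and multiply by $\chi(b(P_T))$.

**Remark 2.** By Lemma 1 below, the $k$th term used in Step 3 has Frobenius norm at most $2^{1-k}R^2$. Truncating the series and resampling therefore give accuracy $\eta R^2$, with high probability, in time polynomial in $N$, $T$ and $1/\eta$.

## 3 Theoretical analysis

**Assumption 1.** The observations $y_1,\dots,y_T$ are independent with common law $P$.

We first state the properties of the new matrix. They require no moments, symmetry or ellipticity.

**Proposition 1.** Let $Y=X_1+\dots+X_K$ with independent summands and $b(Y)<1/2$. Then (3) converges for $Y$ and for each $X_k$, and:

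(i) $M(Y)=\sum_kM(X_k)$.

(ii) If $X_k$ takes values in a subspace, the columns of $M(X_k)$ lie in that subspace.

(iii) If $X_k$ is Gaussian, then $M(X_k)=\operatorname{Cov}(X_k)$.

In model (1), with $f_t$ independent of $\epsilon_t$, this gives
$$M(y_t)=LM_fL^\top+M(\epsilon_t)\tag{4}$$
for a symmetric $m\times m$ matrix $M_f$. If $\epsilon_t$ is a sum of independent shocks, none of which affects both assets $i$ and $j$, then $M(\epsilon_t)_{ij}=0$.

**Proposition 2.** Under Assumption 1, suppose $b(P)\le1/4$, and write $M=M(P)$. There is an absolute constant $C$ such that:

(i) $\mathbb E\|\widehat M-M\|_F^2\le CR^4/T$.

(ii) For all unit vectors $u$ and $w$,
$$\mathbb E\big[u^\top(\widehat M-M)u\big]^2\le\frac CT\Big(R^4\|u-w\|^4+\mathbb E\min\{R,|w^\top Y|\}^4\Big).$$

Our main theorem identifies the best possible target.

**Theorem 1.** Under Assumption 1, let $0<p\le4$, $\bar p=\min\{p,2\}$ and $\kappa=(2-p/2)/\bar p$.

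(i) For all $N,T\ge1$, with constants depending only on $p$,
$$\min\{1,\mathcal R_p(N,T)\}\ \asymp\ \min\Big\{1,\ T^{2/p-1},\ \frac{N^\kappa}{\sqrt T}\Big\}.$$
The third term is attained by $M$ with $R=(16N)^{1/\bar p}$. For $p\ge2$, the second is attained by the covariance matrix.

(ii) Suppose $2<p\le4$ and $N\ge T$. The lower bound $cT^{2/p-1}$ still holds when the supremum in (2) is restricted to laws with $\max_i\sum_j|\operatorname{Cov}(Y_i,Y_j)|\le1$.

For $p\le2$, uniform entrywise consistency is thus possible exactly when $T/N^{4/p-1}\to\infty$. This means $T\gg N$ under bounded variances, and $T\gg N^3$ under the first moments that the GCM requires. Part (ii) shows that weakly correlated idiosyncratic returns already cause the obstruction.

In [11], both $G_x$ and $G_\epsilon$ are normalized by $\|y_t-\widetilde y_t\|$, so each depends on the whole return distribution. The next definition allows such dependence. Call $\Lambda$ *weakly decomposable* on $\mathcal P_p$ if the following holds. Whenever a law in $\mathcal P_p$ is that of a finite sum $Y=Z+\sum_ka_k\xi_k$ of independent terms, with $Z\sim\mathcal N(0,\Sigma)$ and scalar $\xi_k$,
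$$\Lambda(Y)=\gamma\Sigma+\sum_kd_ka_ka_k^\top$$
for some real $d_k$ and some $\gamma\ge1$. These numbers may depend on the entire model. The bound on $\gamma$ prevents shrinking the target to zero. The matrix $M$ of Theorem 1 is an example.

**Theorem 2.** Under Assumption 1, let $0<p\le4$ and $N\ge3$. For every weakly decomposable $\Lambda$ and every estimator,
$$\sup_{P\in\mathcal P_p,\ \|\operatorname{Cov}(P)\|\le1}\ \max_{i,j}\ \mathbb E\big|\widehat\Lambda_{ij}-\Lambda_{ij}(P)\big|\ \ge\ c\min\Big\{1,\ T^{2/p-1},\ \frac{\sqrt N}{T}\Big\}.$$

Even for these targets, the rate $T^{-1/2}$ is impossible when $p<4$ and $N/T\to\infty$. For $p\ge2$ and $N\ge T^{4/p}$, they give no better rate than the covariance matrix.

Heavy tails in pervasive factors behave differently.

**Corollary 1.** Under Assumption 1 and model (1), let $f_t$ have any fixed law and be independent of $\epsilon_t$. Let $\Pi$ be the orthogonal projection onto the columns of $L$. Suppose
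$$\|L\|\le K\sqrt N,\qquad \max_i\|\Pi e_i\|\le K/\sqrt N,\qquad \max_i\mathbb E\epsilon_{it}^4\le K.$$
Then, for $R=C_1\sqrt N$, identity (4) holds and $\max_{i,j}\mathbb E(\widehat M_{ij}-M_{ij})^2\le C_2/T$ for all $N$ and $T$. The constants depend only on $K$ and the law of $f_t$.

**Remark 3.** Entrywise medians over $O(\log N)$ blocks convert these upper bounds into high-probability bounds in $\|\cdot\|_\infty$, with $T$ replaced by $T/\log N$. In Corollary 1 this gives the usual thresholding rate $\sqrt{\log N/T}$.

## 4 Portfolio analysis

Zhu and Shu apply their matrix to long-only portfolios. Our results describe how well the criterion $w^\top\Lambda w$ can be estimated for such portfolios.

**Corollary 2.** Suppose Assumption 1 holds.

(i) Theorems 1 and 2 remain true if the entrywise loss is replaced by $\sup_w\mathbb E|w^\top(\widehat\Lambda-\Lambda)w|$, where $w\ge0$ and $\mathbf 1^\top w=1$.

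(ii) Let $K\ge1$ and $\mathcal W=\{w:\mathbf 1^\top w=1,\ 0\le w_i\le K/N\}$. Let $\widehat w$ minimize $w^\top\widehat Mw$ over $\mathcal W$. If $b(P)\le1/4$, then
$$\mathbb E\Big[\widehat w^\top M\widehat w-\min_{w\in\mathcal W}w^\top Mw\Big]\le\frac{CKR^2}{N\sqrt T}.$$

On $\mathcal P_2$ we can take $R^2=16N$, so the bound in (ii) is $CK/\sqrt T$ in every dimension. Without position limits, part (i) rules out uniformly consistent evaluation of any decomposable criterion on $\mathcal P_2$ when $N\ge T$.

These statements concern the substitute criterion, which need not be the portfolio variance. We also do not claim that $M$ is always positive semidefinite. It is so, when $b<1/2$, for linear combinations of independent scalar shocks, because (3) gives
$$M(u\xi)=-R^2\log\big|\mathbb Ee^{\mathrm i\xi/R}\big|^2\,uu^\top\qquad(\|u\|=1).$$

## 5 Conclusions

An exactly additive, rank-preserving version of the Gini covariance matrix exists without moments. Together with the covariance matrix, it attains the best entrywise rate among decomposable targets whenever consistency is possible under $p\le4$ marginal moments. When $N$ is comparable with $T$, a faster rate for such a target requires further distributional assumptions, such as those of Corollary 1.

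We have not determined the exact rate for weakly decomposable targets in moderate dimension. Serial dependence is also not treated.

## Supporting information

### S1 Proofs of the upper bounds

By rescaling, take $R=1$ in Lemmas 1 and 2 and in the proofs of the two propositions.

Let $\mathcal B$ be the Banach space, under $\|\cdot\|_\infty$, of bounded continuous functions whose Fourier transform is supported in the closed unit ball. We use these classical facts [24, Chapter 3]:

- The space $\mathcal B$ is closed under differentiation and under convolution with finite measures.
- A function bounded on $\mathbb R^N$ lies in $\mathcal B$ if it has an entire extension bounded by a polynomial times $e^{\|\operatorname{Im}z\|}$.
- The restriction of $f\in\mathcal B$ to any line, parametrized by length, satisfies Bernstein's inequality $\sup|f'|\le\sup|f|$.

The entries of $h$ belong to $\mathcal B$. Indeed, $(1-\cos\sqrt s)/s$ is entire, $|\operatorname{Im}\sqrt{z^\top z}|\le\|\operatorname{Im}z\|$, and $\|h(x)\|_F\le2$.

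For any symmetric random vector $\Delta$, put $Df(x)=\mathbb Ef(x+\Delta)-f(x)$ and $b=\mathbb E\min\{2,\|\Delta\|^2/2\}$.

**Lemma 1.** The operator $D$ has norm at most $b$ on $\mathcal B$. For $\Delta=Y-\widetilde Y$ and $b<1$, we have $M=[\log(I+D)h](0)$.

*Proof.* Bernstein's inequality gives
$$|f(x+u)+f(x-u)-2f(x)|\le\min\{4,\|u\|^2\}\|f\|_\infty.$$
Take $u=\Delta$ and use symmetry to get the norm bound. By the binomial theorem, the $k$th term of (3) is $(-1)^{k-1}D^kh(0)/k$. ∎

**Proof of Proposition 1.** Let $X$ be a sum of some of the $X_k$. Write $\Delta_Y=\Delta_X+\Delta'$, with $\Delta'$ symmetric and independent of $\Delta_X$. Since $\max_\pm\|\Delta_X\pm\Delta'\|\ge\|\Delta_X\|$, we have $b(X)\le2b(Y)<1$. This proves convergence.

The operators $U=I+D$ commute and multiply over independent sums. Suppose $U_1$, $U_2$ and $U_1U_2$ are at distance less than one from $I$. Then $\log U_1+\log U_2$ has spectrum in $\{|\operatorname{Im}z|<\pi\}$, and its exponential is $U_1U_2$. By holomorphic functional calculus it equals $\log(U_1U_2)$. Induction gives (i).

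Property (ii) holds for every $G_j$, and hence for $M$.

For Gaussian $X$, the same logarithm identity gives $M(X)=nM(X/\sqrt n)$. Since $b(X/\sqrt n)=O(1/n)$, this equals $n\mathbb Eh(\Delta_X/\sqrt n)+O(1/n)$. The limit is $\mathbb E\Delta_X\Delta_X^\top/2=\operatorname{Cov}(X)$. ∎

**Lemma 2.** Let $w$ be a unit vector and $a(x)=\min\{1,(w^\top x)^2\}$. Suppose $b\le1/2$ and $\mathbb Ea(\Delta)\le\delta^2$. If $f\in\mathcal B$ and $|f|\le\delta^2+a$, then $F=(I+D)^{-1}f$ satisfies $|F|\le66(\delta^2+a)$.

*Proof.* We have $\|F\|_\infty\le2\|f\|_\infty$, which settles $\delta\ge1$. The case $\delta=0$ follows by a limit. So let $0<\delta<1$, whence $\|f\|_\infty\le2$ and $\|F\|_\infty\le4$.

Write $|\cdot|_H$ for the supremum over $H=w^\perp$. Taylor's formula between $x\in H$ and $x+\delta w$ gives $|\partial_wf|_H\le4\delta$.

Decompose $\Delta=\Delta'+\zeta w$ with $\Delta'\in H$, and let $D'$ be the operator of $\Delta'$. The proof of Lemma 1, applied on lines in $H$, shows that $|\phi|_H\le2|(I+D')\phi|_H$ for all $\phi\in\mathcal B$. Moreover,
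$$(I+D')F=f-(D-D')F.\tag{5}$$
Differentiate (5) along $w$. Since $|(D-D')\partial_wF|\le\mathbb E\min\{8,4|\zeta|\}\le8\delta$, we get $|\partial_wF|_H\le24\delta$. Hence, for $x\in H$ and real $s$,
$$|F(x+sw)-F(x)|\le\min\{8,\,24\delta|s|+2s^2\}\le12\delta^2+14\min\{1,s^2\}.$$
Using this in (5) gives $|F|_H\le54\delta^2$. The last display then proves the claim. ∎

**Proof of Proposition 2.** For $f\in\mathcal B$, let $\Phi(P')=\chi(b(P'))[\log(I+D_{P'})f](0)$. Define the probability measures
$$P^{(t)}=P+\frac1T\sum_{i\le t}(\delta_{y_i}-P),\qquad P_{t,s}=P^{(t-1)}+s(\delta_{y_t}-P),\quad 0\le s\le\frac1T,$$
and put $\phi_t(s)=\Phi(P_{t,s})$.

The derivative $\phi_t'(0)$ is the integral against $\delta_{y_t}-P$ of a bounded function determined by the past. It is therefore a martingale difference. Suppose $|\phi_t'|$ and $|\phi_t''|$ are at most $Z_t$ on $[0,1/T]$. Telescoping and Taylor's formula give
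$$\|\Phi(P_T)-\Phi(P)\|_{L^2}\le2T^{-1/2}\max_t\|Z_t\|_{L^2}.\tag{6}$$
The same argument applies to matrix-valued $f$ with the Frobenius norm.

Along the path, $b$ and $D$ are quadratic in $s$, with derivatives bounded by absolute constants. All the operators commute, so the first two derivatives of $\log(I+D)$ are
$$\dot D(I+D)^{-1},\qquad \ddot D(I+D)^{-1}-\dot D^2(I+D)^{-2}.\tag{7}$$
The cutoff restricts attention to $b\le1/2$. Taking $f=\operatorname{tr}(Bh)$ with arbitrary $\|B\|_F=1$ shows that $Z_t=C$ is valid for the Frobenius norm. This proves (i).

For (ii), the function $f=u^\top hu/4$ satisfies $|f|\le\|u-w\|^2+a$. The function $a$ is even, and $a(x+y)\le2a(x)+2a(y)$. Lemma 2 therefore applies with $\delta^2=\|u-w\|^2+4\int a\,dP_{t,s}$. It bounds $(I+D)^{-1}f$ and, applied again, $(I+D)^{-2}f$ by $C(\delta^2+a)$.

For $0\le v\le1$, the operator $vD$ belongs to a vector that equals $\Delta$ with probability $v$ and is zero otherwise. Hence Lemma 2 also gives
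$$|[\log(I+D)f](0)|=\Big|\int_0^1[D(I+vD)^{-1}f](0)\,dv\Big|\le C\delta^2.$$
The operators $\dot D$, $\ddot D$ and $\dot D^2$ are bounded linear combinations of convolutions of at most four of $P_{t,s}$, $P$, $\delta_{y_t}$ and their reflections. By (7), we may take
$$Z_t=C\Big(\|u-w\|^2+\int a\,dP+\int a\,dP^{(t-1)}+a(y_t)\Big).$$
Its $L^2$ norm is at most $C(\|u-w\|^2+\|a(Y)\|_{L^2})$. Now apply (6). ∎

**Upper bound in Theorem 1.** For $P\in\mathcal P_p$ and $R=(16N)^{1/\bar p}$,
$$b(P)\le2R^{-\bar p}\sum_i\mathbb E|\Delta_i/2|^{\bar p}\le4NR^{-\bar p}=\tfrac14.$$
Thus $M$ is decomposable on $\mathcal P_p$. Apply Proposition 2(ii) with $w=u$, for $u=e_i$ and $u=(e_i\pm e_j)/\sqrt2$. For these vectors, $\mathbb E\min\{R,|u^\top Y|\}^4\le CR^{4-p}$. Polarization gives the entrywise error $CR^{2-p/2}T^{-1/2}$, which has order $N^\kappa T^{-1/2}$.

For $p\ge2$, use the inequality $\mathbb E|\sum V_t|^s\le2\sum\mathbb E|V_t|^s$, valid for independent centered variables and $1\le s\le2$ [25]. With $s=p/2$, it bounds the error of each sample second moment by $CT^{2/p-1}$. Estimating the means adds $O(T^{-1/2})$. ∎

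**Proof of Corollary 1.** The variables $\|y_t\|/\sqrt N$ are uniformly tight, so a large $C_1$ gives $b\le1/4$. For bounded $N$, use Proposition 2(i).

Otherwise, take $u$ as in the preceding proof and $w=(I-\Pi)u/\|(I-\Pi)u\|$. Then $\|u-w\|\le2\|\Pi u\|\le C/\sqrt N$, and consequently $\sum_i|w_i|\le C$. Since $w^\top y_t=w^\top\epsilon_t$, Minkowski's inequality bounds its fourth moment. Apply Proposition 2(ii). ∎

### S2 Proof of the lower bounds in Theorem 1

Fix a decomposable $\Lambda$ and an estimator with worst-case risk $r<\infty$. Put $A=r\sqrt T$. For $P,P'\in\mathcal P_p$, the triangle inequality integrated against the common part of the two sample laws gives
$$\mathrm{TV}(P^{\otimes T},P'^{\otimes T})\le\tfrac12\quad\Longrightarrow\quad\|\Lambda(P)-\Lambda(P')\|_\infty\le4r.\tag{8}$$
Gaussian laws on $\mathbb Re_1$ with variances $1/4$ and $1/4+cT^{-1/2}$ show that $r\ge cT^{-1/2}$. This settles bounded $N$, so assume that $N$ exceeds a large constant.

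**Linearization.** For a finite positive measure $\nu$, let $\mathrm{CP}(\nu)$ be the compound Poisson law with characteristic function $\exp\{\widehat\nu(t)-\widehat\nu(0)\}$. Call $\nu$ *small* if
$$\max_i\int_{x_i\ne0}\max\{1,|x_i|^p\}\,d\nu\le\tfrac1{15}.$$
In that case $\mathrm{CP}(\nu)\in\mathcal P_p$. Indeed, the number $n$ of jumps in coordinate $i$ is Poisson with mean $\mu\le1$. Also $\mathbb En^4\le15\mu$, and $|\sum_{k\le n}v_k|^p\le n^3\sum_{k\le n}|v_k|^p$.

Let $\mathcal M$ be the space of signed measures with finite norm $\|\nu\|_{\mathcal M}=\int(1+\|x\|_\infty)^4d|\nu|$. For positive $\nu\in\mathcal M$, define
$$\ell(\nu)=n\Lambda(\mathrm{CP}(\nu/n)),$$
where $n$ is any positive integer such that $\mathrm{CP}(t\nu)\in\mathcal P_p$ for all $0\le t\le1/n$. By (D1), this does not depend on $n$ and is additive in $\nu$. Also $\ell(\delta_0)=0$.

Comparison with $\delta_0$ in (8) gives $\|\ell(\nu)\|_\infty\le4r$ when $\|\nu\|_{\mathcal M}\le1/(15T)$. An additive map that is bounded near zero is homogeneous. Thus $\ell$ extends to a bounded linear map on $\mathcal M$.

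**Lemma 3.** Let $\nu_0\ge0$ and $\nu$ be finitely supported measures, with $\nu$ signed and of total mass zero. Suppose $\lambda>0$ and $\nu_0+\lambda|\nu|$ is small. Put $Q=\mathrm{CP}(\nu_0)$ and $J^2=\sum_x(\nu*Q)(x)^2/Q(x)$. Then
$$\|\ell(\nu)\|_\infty\le4\max\{r/\lambda,\ AJ\}.$$

*Proof.* For $0\le t\le\lambda$, let $P_t=Q*\mathrm{CP}((\lambda-t)\nu_-+t\nu_+)$. These laws lie in $\mathcal P_p$, and
$$\Lambda(P_t)-\Lambda(P_0)=t\ell(\nu),\qquad \dot P_t=\nu*P_t.$$
The Cauchy–Schwarz inequality inside the convolution bounds the Fisher information $\sum_x\dot P_t(x)^2/P_t(x)$ by $J^2$. Therefore $\mathrm{TV}(P_0^{\otimes T},P_t^{\otimes T})\le tJ\sqrt T/2$. Use (8) with $t=\min\{\lambda,1/(J\sqrt T)\}$. ∎

For $x\neq0$, put $\tau=\max\{1,\|x\|_\infty\}$ and take $\nu=\delta_x-\delta_0$, $\nu_0=\lambda\delta_x$ and $\lambda=\tau^{-p}/30$. Then $J^2=1/\lambda$, so
$$\|\ell(\delta_x)\|_\infty\le C(r\tau^p+A\tau^{p/2}).\tag{9}$$

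Inequality (9) forces an accurately estimable target to downweight large jumps. The next lemma shows that its weight must also be close to a polynomial of low degree.

**Lemma 4.** There is a function $g$ with $\ell(\delta_x)=g(x)xx^\top$ and $|g(0)-1|\le40r$. For every $\tau\ge1$ and $\eta>0$, there is a polynomial $q$ such that
$$\sup_{\|x\|_\infty\le\tau}|g(x)-q(x)|\le\eta,\qquad \deg q\le C\{\tau+\log(2+A/\eta)\}.$$

*Proof.* **Step 1: cancellation.** Choose a scalar variable $\xi$ with $\mathbb E\xi^4\le1/16$ whose characteristic function vanishes outside $[-\sigma,\sigma]$. A rescaled density proportional to $(\sin v/v)^6$ works, with $\sigma$ an absolute constant.

Let $\|u\|_\infty\le1$. Suppose $\nu\in\mathcal M$ satisfies $\widehat\nu(t)=0$ whenever $|t^\top u|\le\sigma$. Then $\mathrm{CP}(s\nu_+)$ and $\mathrm{CP}(s\nu_-)$ have the same convolution with the law of $\xi u$. For small $s>0$, all these laws lie in $\mathcal P_4\subset\mathcal P_p$. By (D1), $\ell(\nu)=0$.

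Fix a real even Schwartz function $\omega$ whose Fourier transform has compact support and equals one on $[-\sigma,\sigma]$. Let $\omega_u$ be the image of $\omega(v)dv$ under $v\mapsto vu$. The preceding paragraph gives
$$\ell(\nu)=\ell(\nu*\omega_u)\qquad(\nu\in\mathcal M).\tag{10}$$

**Step 2: smoothness.** Applying (10) for $u=e_1,\dots,e_N$ gives $\ell(\nu)=\ell(\nu*\omega^{\otimes N})$. By duality for weighted $L^1$, on absolutely continuous measures $\ell$ is integration against a matrix function of at most quartic growth. Let $\psi$ be the convolution of that function with $\omega^{\otimes N}$. It is smooth, and Fubini's theorem gives $\ell(\nu)=\int\psi\,d\nu$ on all of $\mathcal M$.

By (D2), $\psi(x)=g(x)xx^\top$ for $x\ne0$. Each homogeneous Taylor term $\psi_k(x)=\partial_s^k\psi(sx)|_{s=0}/k!$ is then a multiple of $xx^\top$. The identity $x_2^2(\psi_k)_{11}=x_1^2(\psi_k)_{22}$ shows that $x_1^2$ divides $(\psi_k)_{11}$. Hence $\psi_0=\psi_1=0$, and $\psi_k=g_{k-2}(x)xx^\top$ for homogeneous polynomials $g_{k-2}$ of degree $k-2$. Set $g(0)=g_0$, which makes $g$ continuous at zero.

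**Step 3: approximation.** For $\|u\|_\infty=1$, identity (10) gives
$$\psi(su)=\int\psi(vu)\,\omega(v-s)\,dv.$$
By (9), $\|\psi(vu)\|_\infty\le CA(1+|v|)^4$. Since $\widehat\omega$ is smooth and compactly supported, $\int(1+|v|)^4|\omega^{(k)}(v)|dv\le C^k$ for $k\ge1$. It follows that
$$\|\partial_s^k\psi(su)\|_\infty\le C^kA(1+|s|)^4.$$
Let $k\ge3$ and $q=\sum_{j\le k-3}g_j$. Taylor's formula along rays gives $|g-q|\le A\tau^2(C\tau)^k/k!$ on $\{\|x\|_\infty\le\tau\}$. A value of $k$ of the stated order makes this at most $\eta$.

**Step 4: calibration.** For $0<s\le1$, let $\nu_s=(\delta_{se_1}+\delta_{-se_1})/(20s^2)$, and let $\Gamma=\mathcal N(0,e_1e_1^\top/10)$. The laws $\mathrm{CP}(t\nu_s)$ for $t\le1$, and their convolutions with $\Gamma$, lie in $\mathcal P_4$.

As $s\to0$, $\mathrm{CP}(\nu_s)$ converges weakly to $\Gamma$. Hence $\Gamma*\mathrm{CP}(\nu_s)$ converges to $\Gamma*\Gamma$ in total variation. Also $\ell(\nu_s)_{11}\to g(0)/10$. Now (8), (D1) and (D3) give $|g(0)-1|\le40r$. ∎

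Write $\nabla_zq(x)=q(x+z)-q(x)$.

**Lemma 5.** Let $B_1,\dots,B_d$ be disjoint sets of $n$ coordinates each. Let $z_j=s_je_{k_j}$, where the $k_j$ are independent and uniform on $B_j$. Let $V$ be the set of vectors with coordinates in $\{0,s_j\}$ on each $B_j$ and zero elsewhere. Every polynomial $q$ satisfies
$$|\mathbb E\nabla_{z_1}\cdots\nabla_{z_d}q(0)|\le\Big(\frac{2(\deg q)^2}{n}\Big)^d\max_V|q|.$$

*Proof.* Choose a random point of $V$ by setting each coordinate in $B_j$ equal to $s_j$ independently with probability $t_j$. The expected value of $q$ is a polynomial in $(t_1,\dots,t_d)$ of degree at most $\deg q$. It is bounded by $\max_V|q|$ on $[0,1]^d$, and its mixed derivative at zero is $n^d\,\mathbb E\nabla_{z_1}\cdots\nabla_{z_d}q(0)$. Apply Markov's inequality $\sup_{[0,1]}|f'|\le2(\deg f)^2\sup_{[0,1]}|f|$ in each variable. ∎

**The case $2\le p\le4$.** Let $\tau=\min\{c_1\sqrt N,T^{1/p}\}$, which is at least one for large $N$. Suppose $A\le c_2\tau^{2-p/2}$, where $c_2\le1$. Then $r\le c_2$ and $A\le\tau$.

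For small $c_2$, Lemma 4 gives $|g(0)-1|\le0.1$. Inequality (9), together with $\tau^p\le T$, gives $|g|\le0.1$ on $\{0,\tau\}^N\setminus\{0\}$.

Take $\eta=0.1$ in Lemma 4. The resulting polynomial has $\deg q\le C_0\tau$, where $C_0$ does not depend on $c_1$ or $c_2$. It satisfies $0.8\le q(0)\le1.2$, and $|q|\le0.2$ at the other vertices. Lemma 5 with $d=1$ yields
$$0.6\le\frac{2.4(\deg q)^2}{N}\le2.4\,C_0^2c_1^2.$$
This is false for $c_1=1/(3C_0)$. Thus $r\ge c_2\tau^{2-p/2}T^{-1/2}$, which proves part (i) for $p\ge2$.

**A second bound, for $p\ne2$.** Put $\tau_*=\min\{N,T\}^{1/p}$. We prove
$$r\ge c\min\{1,\ \tau_*^{2-p/2}T^{-1/2}\}.\tag{11}$$
For $p<2$, this is the remaining part of (i). Suppose instead that $r\le\varepsilon$ and $A\le\varepsilon\tau_*^{2-p/2}$ for a small constant $\varepsilon$.

Let $d=\lceil4/p\rceil+2$, and choose disjoint blocks $B_0,\dots,B_d$ of size $n=\lfloor N/(d+1)\rfloor$. For $j\ge1$, let $z_j=2^je_{k_j}$, with independent $k_j$ uniform on $B_{j\bmod(d+1)}$. Define
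$$S_j=\mathbb E\nabla_{z_{j+1}}\cdots\nabla_{z_{j+d}}g(0),\qquad j_*=\lfloor\log_2\tau_*\rfloor.$$
We show that $S_0$ is near zero, $|S_{j_*}|$ is near one, and their difference is small.

*The initial term.* Use Lemma 4 with $\tau=2^d$ and $\eta=1/N$. Since $A\le N^{2/p}$, the polynomial has degree $O(\log N)$. Lemma 5 and (9) give
$$|S_0|\le2^d/N+CN^{2/p}(\log^2N/N)^d\longrightarrow0.\tag{12}$$

*The final term.* Expanding $S_{j_*}$ gives $(-1)^dg(0)$ and $2^d-1$ averaged values of $g$ at points with $\|x\|_\infty\asymp\tau_*$. By (9) and $\tau_*^p\le T$, each of these values is $O(\varepsilon)$. Hence $|S_{j_*}|\ge1-C\varepsilon$.

*The increments.* Let $I=\{j+1,\dots,j+d+1\}$ and $\tau=2^j$. For $l\in I$, put
$$E_l=\mathbb E\Big(\prod_{i\in I\setminus\{l\}}\nabla_{z_i}\Big)g(z_l)
=\mathbb E\Big(\prod_{i\in I}\nabla_{z_i}\Big)g(0)+\mathbb E\Big(\prod_{i\in I\setminus\{l\}}\nabla_{z_i}\Big)g(0).$$
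Then $S_j-S_{j+1}=E_{j+d+1}-E_{j+1}$.

To bound $E_l$, condition on $k_l=k$. Let $\pi_i$ be the law of $z_i$, and take
$$\nu=\delta_{z_l}*\mathop{\ast}_{i\in I\setminus\{l\}}(\pi_i-\delta_0),\qquad
\nu_0=\lambda\delta_{z_l}+n\lambda\sum_{i\in I\setminus\{l\}}\pi_i,\qquad \lambda=c\tau^{-p}.$$
For small $c$, the measure $\nu_0+\lambda|\nu|$ is small. Every atom of $\nu$ has $k$th coordinate $2^l$. Thus $\ell(\nu)_{kk}$ is $4^l$ times the conditional value of $E_l$.

Under $Q=\mathrm{CP}(\nu_0)$, the coordinates involved have independent Poisson$(\lambda)$ jump counts. Let $n_0$ be the count in coordinate $k$, and $n_i$ the total count in the block of $z_i$. Then
$$\frac{\nu*Q}{Q}=\frac{n_0}{\lambda}\prod_{i\in I\setminus\{l\}}\Big(\frac{n_i}{n\lambda}-1\Big),\qquad
J^2=(1+\lambda^{-1})(n\lambda)^{-d}.$$
Lemma 3 now gives
$$|S_j-S_{j+1}|\le C\big\{r\tau^{p-2}+A\tau^{p/2-2}(\tau^p/N)^{d/2}\big\}.$$

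Sum over $0\le j<j_*$. The first terms sum to at most $Cr$ if $p<2$, and to at most $Cr\tau_*^{p-2}\le CA\tau_*^{p/2-2}$ if $p>2$. The second terms grow geometrically because $(d+1)p>4$, so they sum to at most $CA\tau_*^{p/2-2}$. Hence $|S_0-S_{j_*}|\le C\varepsilon$. For small $\varepsilon$ and large $N$, this is a contradiction. This proves (11).

**Part (ii).** Let $p>2$, and let $r$ be the risk over the restricted class. The proof of (11) uses the risk only through (8), so we check the laws to which (8) was applied. The covariance matrix of $\mathrm{CP}(\nu)$ is $\int xx^\top d\nu$.

- The Gaussian and calibration laws already satisfy the row-sum restriction.
- Boundedness of $\ell$ follows on replacing $1/(15T)$ by $1/(15NT)$.
- In the final term and the increments, each atom has at most $d+1$ nonzero coordinates, all of comparable size and at least one. Since $p>2$, reducing the constant in $\lambda$ ensures the restriction.
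- For a general $x$ in (9), dividing $\lambda$ by $N$ ensures the restriction.

The last change replaces $A$ by $NA$ in the degree bound of Lemma 4, and $N^{2/p}$ by $N^{1+2/p}$ in (12). The limit in (12) is still zero. Thus (11) holds for the restricted class, and for $N\ge T$ it reads $r\ge cT^{2/p-1}$. ∎

### S3 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** Let $r$ be the worst-case risk. Put $n=N-2$ and $v=c_0\min\{1,T^{2/p-1},\sqrt n/T\}$, where $c_0$ is a small absolute constant.

For $\theta\in\{1,2\}^n$, let $\xi_k$ equal each of $\pm\sqrt{2Tv}$ with probability $\theta_k/(4T)$, and zero otherwise. Then
$$\operatorname{Var}\xi_k=\theta_kv,\qquad \mathbb E|\xi_k|^p\le1,\qquad \mathbb E\xi_k^4\le4Tv^2.$$
Let $P_\theta$ have independent coordinates $(\xi_1,\dots,\xi_n,Z_1,Z_2)$, with $Z_1,Z_2\sim\mathcal N(0,1/4)$.

Fix $B\subset\{1,\dots,n\}$ with $|B|\ge n/5$, and let $v_B$ be the average of $\theta_kv$ over $B$. For signs $\varepsilon_k$, define $P_{\theta,B,\varepsilon}$ by replacing the last coordinate with
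$$Z'+|B|^{-1/2}\sum_{k\in B}\varepsilon_k\xi_k,\qquad Z'\sim\mathcal N(0,1/4-v_B),$$
where $Z'$ is independent of the rest. This coordinate has fourth moment at most $3/16+20c_0^2$. For small $c_0$, all these laws lie in $\mathcal P_p$ and have covariance norm at most one.

*Step 1: the mixture over uniform signs is close to $P_\theta^{\otimes T}$.* Condition on the $T\times|B|$ matrix $X$ of observed values $\xi_{kt}/\sqrt{|B|}$, with columns $X_k$. The series of last coordinates is $X\varepsilon$ plus Gaussian noise.

Replace the signs one at a time by standard normal variables. Three moments match, and the fourth derivative of the noise density along $X_k$ has $L^1$ norm at most $C\|X_k\|^4$. The total variation cost is therefore at most $C\sum_k\|X_k\|^4$.

The resulting law is $\mathcal N(0,I/4+XX^\top-v_BI)$. Its distance from $\mathcal N(0,I/4)$ is at most $C\|XX^\top-v_BI\|_F$. This follows from Pinsker's inequality when the norm is small, and is trivial otherwise. Independence of the columns gives
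$$\mathbb E\|XX^\top-v_BI\|_F^2\le\sum_k\mathbb E\|X_k\|^4\le\frac{8T^2v^2}{|B|}\le40c_0^2.$$
For small $c_0$, the mixture is thus within total variation distance $1/2$ of $P_\theta^{\otimes T}$.

*Step 2: most diagonal entries track variances.* Consider
$$W=\Lambda_{NN}-(1-4v_B)\Lambda_{N-1,N-1}-\frac1{|B|}\sum_{k\in B}\Lambda_{kk}.$$
It can be estimated with mean absolute error at most $3r$. Weak decomposability gives $W=0$ at every $P_{\theta,B,\varepsilon}$. At $P_\theta$, it is the average over $B$ of $\gamma_\theta\theta_kv-\Lambda_{kk}(P_\theta)$, where $\gamma_\theta=4\Lambda_{NN}(P_\theta)\ge1$. By Step 1 and the argument for (8), this average has absolute value at most $12r$.

This holds for every $B$ with $|B|\ge n/5$. Hence, for each $\theta$, more than $3n/5$ indices $k$ satisfy
$$|\Lambda_{kk}(P_\theta)-\gamma_\theta\theta_kv|\le12r.\tag{13}$$

*Step 3: two neighbouring laws.* More than half of all pairs $(\theta,k)$ satisfy (13). So there are $\theta$ and $\theta'$ that differ only in coordinate $k$, with $\theta_k=1$ and $\theta_k'=2$, such that (13) holds at $k$ for both.

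Their sample laws are within total variation distance $1/2$. By (8), their $(k,k)$ entries differ by at most $4r$, and $|\gamma_\theta-\gamma_{\theta'}|\le16r$. Therefore
$$(1-16r)v\le(2\gamma_{\theta'}-\gamma_\theta)v\le28r.$$
Since $v\le1$, we obtain $r\ge v/44$. ∎

**Proof of Corollary 2.** We may symmetrize the estimator. The long-only loss is at most the entrywise loss by the triangle inequality. Conversely, for symmetric $E$ and $w=(e_i+e_j)/2$, we have $E_{ij}=2w^\top Ew-(E_{ii}+E_{jj})/2$. The two losses are therefore within a factor of three, which proves (i).

For $w\in\mathcal W$, we have $\|w\|^2\le K/N$. The excess in (ii) is thus at most $2(K/N)\|\widehat M-M\|_F$. Apply Proposition 2(i). ∎

## References

[1] Markowitz H. Portfolio selection. *The Journal of Finance*, **1952**, 7: 77–91.

[2] Bickel P J, Levina E. Covariance regularization by thresholding. *The Annals of Statistics*, **2008**, 36: 2577–2604.

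[3] Fan J, Liao Y, Mincheva M. Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B*, **2013**, 75: 603–680.

[4] Devroye L, Lerasle M, Lugosi G, Oliveira R I. Sub-Gaussian mean estimators. *The Annals of Statistics*, **2016**, 44: 2695–2725.

[5] Avella-Medina M, Battey H S, Fan J, Li Q. Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, **2018**, 105: 271–284.

[6] Fan J, Liu H, Wang W. Large covariance estimation through elliptical factor models. *The Annals of Statistics*, **2018**, 46: 1383–1414.

[7] He Y, Kong X, Yu L, Zhang X. Large-dimensional factor analysis without moment constraints. *Journal of Business & Economic Statistics*, **2022**, 40: 302–312.

[8] Ding Y, Zheng X. Sub-Gaussian high-dimensional covariance matrix estimation under elliptical factor model with $2+\varepsilon$th moment. arXiv:2406.18347.

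[9] Xu X, Ma H, Wang H, Feng L. High dimensional matrix estimation through elliptical factor models. arXiv:2512.19325.

[10] Cen Z, Yan H, Cho H. Divide-and-conquer is tail- and anomaly-robust: Factor model estimation without moment constraints. arXiv:2611.10358.

[11] Zhu Y, Shu L. Robust Gini covariance matrix estimation for portfolio selection based on a factor model. *JUSTC*, **2025**, 55(8): 0806.

[12] Dang X, Sang H, Weatherall L. Gini covariance matrix and its affine equivariant version. *Statistical Papers*, **2019**, 60: 641–666.

[13] Nordhausen K, Tyler D E. A cautionary note on robust covariance plug-in methods. *Biometrika*, **2015**, 102: 573–588.

[14] Virta J. On characterizations of the covariance matrix. arXiv:1810.01147, revised version.

[15] Linnik Yu V, Ostrovskii I V. Decomposition of Random Variables and Vectors. American Mathematical Society, **1977**.

[16] Samorodnitsky G, Taqqu M S. Stable Non-Gaussian Random Processes. Chapman & Hall, **1994**.

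[17] Yeredor A. Blind source separation via the second characteristic function. *Signal Processing*, **2000**, 80: 897–902.

[18] Belomestny D, Trabs M, Tsybakov A B. Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli*, **2019**, 25: 1901–1938.

[19] Ruzsa I Z, Székely G J. Algebraic Probability Theory. Wiley, **1988**.

[20] Mattner L. What are cumulants? *Documenta Mathematica*, **1999**, 4: 601–622.

[21] Nisan N, Szegedy M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, **1994**, 4: 301–313.

[22] Jourdain B, Tse A. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. *Electronic Journal of Probability*, **2021**, 26.

[23] Alqallaf F, Van Aelst S, Yohai V J, Zamar R H. Propagation of outliers in multivariate data. *The Annals of Statistics*, **2009**, 37: 311–331.

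[24] Nikol'skii S M. Approximation of Functions of Several Variables and Imbedding Theorems. Springer, **1975**.

[25] von Bahr B, Esseen C-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, **1965**, 36: 299–303.
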